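\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Hel}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\bn}{\mathbf{n}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\reach}{reach}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The optimal step-size bound for saddle avoidance\\ with the projection retraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Riemannian gradient descent with the projection retraction is studied on a compact submanifold of reach at least $\tau$, for a cost with gradient norm at most $G$ and Hessian at most $\Lambda$. Let $\alpha^*$ be the smallest positive root of $\alpha\Lambda+(\alpha G/\tau)\tan(\alpha G/\tau)=1$. On a hypersurface, every step-size below $\alpha^*$ gives a diffeomorphism that avoids strict saddle points from almost all initializations. Every step-size above $\alpha^*$ can make an open set of initializations converge to a nondegenerate saddle point. In any codimension, $0.9\,\alpha^*$ is admissible, and the exact threshold holds in terms of a norm of the second fundamental form. This replaces the step-size condition of Zheng and Xia by an optimal one.
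\end{abstract}

\section{Introduction}

Lee et al.\ \cite{lee19} reduced saddle avoidance for an iteration $x_{k+1}=g(x_k)$ to a question about the derivative of $g$. Call a fixed point $x$ of $g$ \emph{unstable} if $Dg(x)$ has an eigenvalue of modulus larger than one.

\begin{theorem}[\cite{lee19}]\label{thm:lee}
Let $g$ be a $C^1$ map from a manifold to itself such that $Dg(x)$ is invertible for every $x$. Then the initial points whose orbits converge to unstable fixed points form a set of measure zero.
\end{theorem}

Let $\M\subset\R^n$ be a compact smooth submanifold without boundary, of positive dimension, and let $f\in C^2(\M)$. A \emph{strict saddle point} is a critical point of $f$ at which the Riemannian Hessian has a negative eigenvalue. We consider Riemannian gradient descent with the projection retraction \cite{absil12},
\begin{equation}\label{RG}
x_{k+1}=g(x_k),\qquad g(x):=P_\M\bigl(x-\alpha\grad f(x)\bigr),
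\end{equation}
where $P_\M$ is the nearest-point projection onto $\M$. Lee et al.\ stated that Theorem~\ref{thm:lee} applies to \eqref{RG} for small $\alpha$. Zheng and Xia revised the argument and made the step-size explicit.

\begin{theorem}[\cite{zheng22}]\label{thm:zx}
Suppose that $P_\M$ is single-valued and smooth within distance $r$ of $\M$, and that $R_x(u):=P_\M(x+u)$ satisfies $\|DR_x(u)-DR_x(0)\|\le L\|u\|$ for all tangent vectors with $\|u\|<r$. Put $H=\max\|D\grad f\|$ and $G=\max\|\grad f\|$. Then $Dg$ is everywhere invertible if
\begin{equation}\label{zx}
\alpha<\min\Bigl(\frac1{2H},\ \frac1{3LG},\ \frac rG\Bigr).
\end{equation}
\end{theorem}

More recently, Mu\c{s}at and Boumal \cite{musat25} proved saddle avoidance for \emph{almost every} step-size when the manifold and the retraction are real analytic; see \cite{musat26} for vanishing step-sizes. As they point out, this does not provide an interval of admissible step-sizes. They obtain such intervals for the exponential retraction and for special manifolds such as products of spheres. In some of these cases the interval is the Euclidean one, $(0,1/L_f)$ with $L_f=\sup\|\Hess f\|$.

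In this note we find the largest interval that can be guaranteed for \eqref{RG}. The \emph{reach} of a closed set is the supremum of all $r$ such that every point at distance less than $r$ from the set has a unique nearest point in it. Let $\Lambda,G,\tau>0$ satisfy
\begin{equation}\label{ass}
\Hess f\preceq\Lambda I,\qquad \|\grad f\|\le G,\qquad \reach\M\ge\tau,
\end{equation}
and let $\alpha^*=\alpha^*(\Lambda,G,\tau)$ be the unique solution in $(0,\pi\tau/(2G))$ of
\begin{equation}\label{star}
\alpha\Lambda+\frac{\alpha G}{\tau}\tan\frac{\alpha G}{\tau}=1 .
\end{equation}
Note that $\alpha^*<1/\Lambda$ and $\alpha^*G/\tau<0.861$. We prove the following.
\begin{itemize}
\item For every $\alpha>\alpha^*$, saddle avoidance fails for some surface in $\R^3$ and some cost satisfying \eqref{ass} (Theorem~\ref{thm:fail}). The same examples show that the Euclidean rule $\alpha<1/L_f$ is not valid for \eqref{RG}.
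\item For every $\alpha<\alpha^*$, the map $g$ is a diffeomorphism and avoids strict saddle points, provided that the curvature constant $K$ defined in \eqref{kK} is at most $1/\tau$. This is automatic for hypersurfaces. With no assumption beyond \eqref{ass}, the same holds for $\alpha\le0.9\,\alpha^*$ (Theorem~\ref{thm:main} and Corollary~\ref{cor}).
\item The interval given by Theorem~\ref{thm:main} is always at least $\sqrt2$ times as long as \eqref{zx} (Remark~\ref{rem:comp}).
\end{itemize}
The main tool is a sharp bound on the angle between the tangent spaces at $x$ and at $P_\M(x+u)$ in terms of $\|u\|$. Sharp bounds in terms of the distance between the two points are known and are attained on spheres \cite{blw19,lw24}. For our problem the extremal surface is the helicoid.

\medskip\noindent{\bf Notation.} Table~\ref{t1} collects the basic symbols. Norms are Euclidean for vectors and spectral for linear maps.

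\begin{table}[ht]
\centering
\caption{Notation.}\label{t1}
\smallskip
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$T_x\M$, $N_x\M$ & Tangent and normal spaces at $x$\\
$P_x$ & Orthogonal projector onto $T_x\M$\\
$\grad f$, $\Hess f$ & Riemannian gradient and Hessian\\
$\II_x$ & Second fundamental form, $T_x\M\times T_x\M\to N_x\M$\\
$\sigma_i(A)$ & $i$-th largest singular value (zero if $i>\operatorname{rank}A$)\\
$e_1,e_2,e_3$ & Standard basis of $\R^3$\\
\bottomrule
\end{tabular}
\end{table}

With maxima taken over all $x\in\M$ and all unit vectors $v\in T_x\M$, put
\begin{equation}\label{kK}
\kappa:=\max\sigma_1\bigl(\II_x(v,\cdot)\bigr),\qquad
K:=\max\sqrt{\sigma_1^2\bigl(\II_x(v,\cdot)\bigr)+\sigma_2^2\bigl(\II_x(v,\cdot)\bigr)} .
\end{equation}
Then $0<\kappa\le K\le\sqrt2\,\kappa$, and $K=\kappa$ for hypersurfaces. By polarization, $\kappa=\max\|\II_x(v,v)\|$.

By \cite[Theorem 4.18]{federer59}, a properly embedded submanifold $\Sigma$ has reach at least $\tau$ if and only if
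\begin{equation}\label{fed}
\dist(q-p,T_p\Sigma)\le\frac{\|q-p\|^2}{2\tau}\qquad\text{for all }p,q\in\Sigma .
\end{equation}
Under \eqref{ass} this gives $\kappa\le1/\tau$, and $P_\M(p+\nu)=p$ for $\nu\in N_p\M$ with $\|\nu\|<\tau$. The map $P_\M$ is smooth at all points at distance less than $\tau$ from $\M$ \cite{dudek94,ls21}. Finally, with $u=-\alpha\grad f(x)$, the Gauss formula gives
\begin{equation}\label{gauss}
D(\mathrm{id}-\alpha\grad f)(x)[\xi]=(I-\alpha\Hess f(x))\xi+\II_x(u,\xi),\qquad \xi\in T_x\M .
\end{equation}
The first term on the right is tangent and the second is normal.

\section{Improvement}

\subsection{Failure above the threshold}

Our counterexample is built from the helicoid
\[
\Hel:=\{F(s,q):s,q\in\R\},\qquad F(s,q):=(s,\ q\cos s,\ q\sin s).
\]
A step of length $t$ along its axis $\R e_1$ turns the tangent plane by the angle $t$. We first show that any bounded part of $\Hel$ lies in a compact surface of reach almost one.

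\begin{lemma}\label{lem:hel}
$\reach\Hel\ge1$.
\end{lemma}

\begin{proof}
The helicoid is invariant under the screw motions $F(s,q)\mapsto F(s+c,q)$ and under the half-turns about $\R e_1$ and $\R e_2$. It therefore suffices to consider points $y=(0,R\cos\phi,R\sin\phi)$ with $R\ge0$ and $0\le\phi\le\pi/2$. The squared distance from $y$ to the line $F(s,\cdot)$ is
\[
Q(s)=s^2+R^2\sin^2(s-\phi).
\]
We must show that $Q$ has a unique minimizer whenever $\min Q<1$.

If $R\le1$, then $Q$ is strictly convex. Let $R>1$. If $\phi=0$, the only minimizer is $0$. If $\phi=\pi/2$, then $Q(s)\ge s^2+\cos^2s\ge1$. If $0<\phi<\pi/2$, then $Q(s)>Q(\phi)$ for $|s|>\phi$, and $Q(-s)-Q(s)=R^2\sin2s\sin2\phi>0$ for $0<s\le\phi$. Hence all minimizers lie in $[0,\phi]$. On this interval $Q'$ is convex and $Q'(0)<0$, so $Q'$ has at most one zero there.
\end{proof}

\begin{lemma}\label{lem:close}
For every $\tau\in(0,1)$ and every ball $B\subset\R^3$ centered at $0$, there is a compact smooth surface $\M_0\subset\R^3$ without boundary such that $\reach\M_0>\tau$ and $\M_0\cap B=\Hel\cap B$.
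\end{lemma}

\begin{proof}
We use the following compactness principle twice. Let $\Sigma_j$ be properly embedded surfaces and let $\tau'>0$. Suppose that along any subsequence, and for any points $p_j\in\Sigma_j$, there are rigid motions keeping $p_j$ bounded after which a further subsequence converges to a properly embedded surface of reach larger than $\tau'$. Here convergence means smooth convergence on compact sets with multiplicity one. Then $\reach\Sigma_j\ge\tau'$ for large $j$.

Indeed, a pair $p_j,q_j$ violating \eqref{fed} for $\tau'$ satisfies $\|q_j-p_j\|<2\tau'$. In the limit we would obtain either distinct points with $\dist(q-p,T_p\Sigma)\ge\|q-p\|^2/(2\tau')$, or a point with a principal curvature of modulus at least $1/\tau'$. Neither exists on a surface $\Sigma$ of reach larger than $\tau'$.

Fix $\tau<\tau_1<\tau_2<1$.

\emph{Closing in the radial direction.} Attach a bounded cap to the half-strip $(-\infty,0]\times[0,\pi]$ to obtain a convex set $C\subset\R\times[0,\pi]$ whose boundary is smooth with curvature at most $1$. A smoothed semicircle will do, because $2/\pi<1$. Let $\Gamma=\partial C+(\{0\}\times2\pi\Z)$. Then $\reach\Gamma\ge1$. For points outside the translates of $C$, this holds because the translates are convex and at mutual distance at least $\pi>2$. For points inside, it follows from Blaschke's rolling theorem, by which each point of $\partial C$ lies on a unit disc contained in $C$.

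In cylindrical coordinates $(x_1,\varrho\cos\phi,\varrho\sin\phi)$, let $\Sigma_R$ consist of the axis and of all points with $\varrho>0$ and $(\varrho-R,\,x_1-\phi)\in\Gamma$. This is a properly embedded smooth surface that coincides with $\Hel$ in $\{\varrho\le R\}$. It lies in a solid cylinder about the axis. It is invariant under the screw motions of $\Hel$, which include the translation by $2\pi e_1$.

Let $R_j\to\infty$, and let $p_j\in\Sigma_{R_j}$ have distance $\varrho_j$ from the axis. If $\varrho_j$ is bounded, the limit is $\Hel$. If $\varrho_j\to\infty$, use the symmetries to arrange that $p_j$ has $\phi=0$ and $x_1\in[0,2\pi]$, and then translate by $-\varrho_je_2$. In the new coordinates, $\varrho-\varrho_j\to x_2$ and $\phi\to0$ smoothly on compact sets. Along a subsequence, $\varrho_j-R_j$ either converges or tends to $-\infty$. The limit surface is then congruent to $\Gamma\times\R$, or is the union of the planes $x_1\in\pi\Z$, respectively. By Lemma~\ref{lem:hel} and the above, all these limits have reach at least $1$. We can therefore fix $R$ larger than the radius of $B$ with $\reach\Sigma_R\ge\tau_2$.

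\emph{Closing along the axis.} Let $\beta:\R/2\pi\Z\to\R^2$ be a smooth simple closed unit-speed curve with unit normal $\bn$, such that $\beta(s)=(s,0)$ and $\bn(s)=(0,1)$ near $s=0$. For large integers $j$, the map
\[
\Psi_j(x)=\bigl(j\beta(x_1/j)+x_2\,\bn(x_1/j),\ x_3\bigr)
\]
embeds the solid cylinder modulo $2\pi je_1$. So $\Psi_j(\Sigma_R)$ is a compact smooth surface. On pieces of the cylinder of bounded length, $\Psi_j$ is uniformly close to rigid motions, with all derivatives. Since $\beta$ is embedded, pieces that are far apart modulo $2\pi je_1$ have images that are far apart. Hence $\Psi_j(\Sigma_R)$ coincides with $\Hel$ in $B$ for large $j$, and the compactness principle applies with limits congruent to $\Sigma_R$. Thus $\M_0=\Psi_j(\Sigma_R)$ has reach at least $\tau_1$ for large $j$.
\end{proof}

A Euclidean example in which one long step collapses an open set onto a saddle point appears in \cite[Remark 6]{musat25}. Here we reverse the twist of the helicoid near one point, so that one step collapses an open set into the axis. The axis then carries the iterates to a saddle point.

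\begin{theorem}\label{thm:fail}
Let $\Lambda,G,\tau>0$ and $\alpha>\alpha^*(\Lambda,G,\tau)$. There exist a compact smooth surface $\M\subset\R^3$ with $\reach\M>\tau$ and a function $f\in C^\infty(\M)$ with
\begin{equation}\label{bounds}
\|\grad f\|<\min\Bigl(G,\frac\tau\alpha\Bigr),\qquad
-\max\Bigl(\Lambda,\frac G\tau\Bigr)I\prec\Hess f\prec\Lambda I,
\end{equation}
for which the following holds. The map $g$ is well defined and smooth, and there is a nonempty open set $U\subset\M$ such that $Dg$ is singular on $U$ and all orbits starting in $U$ converge to one nondegenerate strict saddle point.
\end{theorem}

\begin{proof}
Put $t=\alpha^*G/\tau\in(0,1)$, $\gamma=t/\alpha$ and $\lambda=\alpha^*\Lambda/\alpha$. By \eqref{star},
\begin{equation}\label{res}
\alpha\lambda+t\tan t=1,\qquad 0<\lambda<\Lambda .
\end{equation}
Replacing $\M$ by $c\M$ and $f$ by $c^2f(\cdot/c)$ conjugates $g$ by a dilation. It multiplies $G$ and $\tau$ by $c$ and does not change the Hessian, $\alpha^*$ or $t$. Since $t<\min(1,\alpha G/\tau)$, we may assume that $\tau<1$ is so close to $1$ that $t<\min(\tau,\alpha G)$. Thus $\gamma<\min(G,\tau/\alpha)$.

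\emph{Step 1: a cost on the helicoid.} The metric of $\Hel$ is $(1+q^2)\,ds^2+dq^2$. It is complete and simply connected, with curvature $-(1+q^2)^{-2}\in[-1,0)$, and the axis is a geodesic. Choose $d_0>0$ with $\gamma\coth d_0<G$. For large $\ell>d_0$ and $s_*>0$, there is a smooth $\psi:[0,\infty)\to[0,\gamma]$ such that
\[
\psi=0\text{ on }[0,d_0]\cup[\ell+s_*,\infty),\quad \psi(\ell)=\gamma,\quad \psi>0\text{ on }[\ell,\ell+s_*),\quad |\psi'|\le\tfrac12\min(\Lambda,1/\alpha).
\]
Let $d$ be the intrinsic distance from $F(-\ell,0)$. Away from that point $d$ is smooth, with unit gradient. By the Hessian comparison theorem \cite[Chapter 11]{jmlee}, $\Hess d$ has eigenvalue $0$ along $\grad d$ and an eigenvalue in $[0,\coth d]$ in the orthogonal direction.

Let $x^*=s_*e_1$. Let $\chi_0$ be a smooth compactly supported function on $\Hel$ that is even in $q$, equals $1$ near $x^*$ and vanishes near $0$. Define
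\[
f_0=-\int_0^{d}\psi+\varepsilon\chi_0\cdot\bigl((s-s_*)^2-q^2\bigr).
\]
The first term has gradient norm at most $\gamma$. Its Hessian eigenvalues lie between $-\max(\Lambda/2,\gamma\coth d_0)$ and $\Lambda/2$. So $f_0$ satisfies \eqref{bounds} for small $\varepsilon>0$. The point $x^*$ is critical with Hessian $\operatorname{diag}(2\varepsilon,-2\varepsilon)$, so it is a nondegenerate strict saddle point.

Since $f_0$ is even in $q$, we have $\grad f_0(se_1)=-h(s)e_1$ for $0\le s\le s_*$, where
\[
h(s)=\psi(s+\ell)-\varepsilon\,\partial_s\bigl[\chi_0(se_1)(s-s_*)^2\bigr].
\]
Here $h(0)=\gamma$ and $h(s_*)=0$, and near $s_*$ we have $h(s)=\psi(s+\ell)+2\varepsilon(s_*-s)$. For small $\varepsilon$ it follows that $h>0$ on $[0,s_*)$ and $|\alpha h'|<1$. Hence the map
\begin{equation}\label{axis}
s\mapsto s+\alpha h(s)
\end{equation}
is strictly increasing, and each of its orbits in $[0,s_*)$ increases to $s_*$. It sends $0$ to $t$, so $t<s_*$.

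The function $f_0$ is constant outside a compact set. Apply Lemma~\ref{lem:close} with an open ball containing this set and the segment $[0,s_*]e_1$, and extend $f_0$ to $\M_0$ by that constant.

\emph{Step 2: a collapsing local model.} Near $0$, the helicoid is the graph of $k_0(x_1,x_2)=x_2\tan x_1$. Let $\Hel^-$ be the graph of $k_1=-k_0$. We use $(x_1,x_2)$ as coordinates on all graphs. Put
\[
\Phi(y)=y_2\cos y_1+y_3\sin y_1 .
\]
Then $\Phi(y)=0$ exactly when $y-y_1e_1$ is normal to $\Hel$ at $y_1e_1$. Also $\nabla\Phi(te_1)=(0,\cos t,\sin t)$. On $\Hel^-$, consider the first-order Cauchy problem
\begin{equation}\label{pde}
\Phi\bigl(x-\alpha\grad f_1(x)\bigr)=0,\qquad f_1(x_1,0)=f_0(0)-\gamma x_1 .
\end{equation}
Along the axis, the covector $(\partial_1f_1,\partial_2f_1)=(-\gamma,0)$ corresponds to the gradient $-\gamma e_1$, and so it satisfies the equation. At the origin and this covector, the derivative of the equation with respect to $\partial_2f_1$ is $-\alpha\cos t\neq0$. The problem is therefore noncharacteristic. The method of characteristics \cite[Section 3.2]{evans} gives a smooth solution near $0$ with $Df_1=(-\gamma,0)$ on the axis.

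In particular, $f_1$ and $f_0$ have the same value and differential at $0$, and $\Hess f_1(0)=\operatorname{diag}(0,\lambda')$ for some $\lambda'$. On $\Hel^-$ we have $\II_0(te_1,e_2)=-te_3$. Differentiating \eqref{pde} at $0$ along $e_2$ and using \eqref{gauss} gives
\[
(1-\alpha\lambda')\cos t-t\sin t=0 .
\]
By \eqref{res}, $\lambda'=\lambda\in(0,\Lambda)$.

\emph{Step 3: gluing.} We use a standard logarithmic cutoff. Let $\omega:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and equal to $1$ on $[2,\infty)$. For small $\delta>0$ and $x\in\R^2$, put $\chi_\delta(x)=\omega(\log\|x\|/\log\delta)$, with $\chi_\delta(0)=1$. Then $\chi_\delta=1$ for $\|x\|\le\delta^2$, $\chi_\delta=0$ for $\|x\|\ge\delta$, and
\[
\|x\|\,\|D\chi_\delta\|+\|x\|^2\,\|D^2\chi_\delta\|=O(1/|\log\delta|).
\]
Suppose that smooth functions $\varphi_0,\varphi_1$ have the same value and differential at $0$, and set $\varphi_\delta=\varphi_0+\chi_\delta(\varphi_1-\varphi_0)$. By the product rule, uniformly on $\|x\|\le\delta$ as $\delta\to0$,
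\begin{equation}\label{glue}
D\varphi_\delta=D\varphi_0(0)+o(1),\qquad
D^2\varphi_\delta=(1-\chi_\delta)D^2\varphi_0(0)+\chi_\delta D^2\varphi_1(0)+o(1).
\end{equation}
Apply this to $(k_0,k_1)$ and to $(f_0,f_1)$. Over the disc $\|x\|\le\delta$, replace the graph of $k_0$ by that of $k_\delta$, and replace $f_0$ by $f_\delta$. This gives a compact smooth surface $\M_\delta$ carrying a smooth cost $f_\delta$.

On the disc, $Dk_\delta=o(1)$ and $\|D^2k_\delta\|\le1+o(1)$. So the metric is $I+o(1)$, and the Christoffel symbols $\partial_{ij}k_\delta\,\partial_lk_\delta/(1+\|Dk_\delta\|^2)$ are $o(1)$. By \eqref{glue}, $\|\grad f_\delta\|=\gamma+o(1)$ there, and $\Hess f_\delta$ is within $o(1)$ of a convex combination of $\Hess f_0(0)$ and $\operatorname{diag}(0,\lambda)$. Hence $f_\delta$ satisfies \eqref{bounds} for small $\delta$.

Next, fix $\tau'$ with $\tau<\tau'<\min(1,\reach\M_0)$. We claim that $\reach\M_\delta\ge\tau'$ for small $\delta$. Otherwise there are $\delta_j\to0$ and pairs $p_j,q_j\in\M_{\delta_j}$ that violate \eqref{fed} for $\tau'$ and converge to points $p,q\in\M_0$. There are three cases.
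\begin{itemize}
\item If $p\ne q$, the $C^1$ convergence $\M_{\delta_j}\to\M_0$ contradicts $\reach\M_0>\tau'$.
\item If $p=q\ne0$, the pairs eventually lie in the unmodified part of $\M_0$, which is again a contradiction.
\item If $p=q=0$, Taylor's formula for $k_{\delta_j}$ gives $\dist(q_j-p_j,T_{p_j}\M_{\delta_j})\le(\frac12+o(1))\|q_j-p_j\|^2$. This is a contradiction because $\tau'<1$.
\end{itemize}

\emph{Step 4: the orbits.} Fix a small $\delta<t/2$, and take $\M=\M_\delta$ and $f=f_\delta$. The map $g$ is well defined and smooth because $\alpha\|\grad f\|<\tau$. Near $0$ we have $\M=\Hel^-$ and $f=f_1$, while near $te_1$ we have $\M=\Hel$. For $x$ in a small neighborhood $U$ of $0$ in $\M$, the point $y=x-\alpha\grad f(x)$ is close to $te_1$ and satisfies $\Phi(y)=0$. So $y-y_1e_1$ is a normal vector to $\M$ at $y_1e_1$ of length less than $\tau$. Thus $g(x)=y_1e_1$ with $\delta<y_1<s_*$.

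Consequently $g(U)$ lies in the axis, and $Dg$ is singular on $U$. All later iterates stay in the unmodified part of the axis, follow \eqref{axis}, and converge to $x^*$.
\end{proof}

\begin{remark}
If $G\le\tau\Lambda$, then \eqref{bounds} gives $L_f<\Lambda$. Taking $\alpha\in(\alpha^*,1/\Lambda)$, we see that \eqref{RG} can converge to a strict saddle point from an open set although $\alpha<1/L_f$. Since $G/(\tau\Lambda)$ may be arbitrarily small, this can happen even when every step is an arbitrarily small fraction of the reach.
\end{remark}

\begin{remark}\label{rem:dim}
The failure occurs in every dimension $m\ge2$ and every codimension. For $m\ge3$, take the hypersurface $\{(x_1,x_2,(R+x_3)w):x\in\M,\ w\in S^{m-2}\}\subset\R^{m+1}$ with $R$ large, and a cost independent of $w$. Projection and gradient steps preserve $w$. So the reach still exceeds $\tau$, and the iteration acts on $x$ as before. The additional Hessian eigenvalues are $O(1/R)$, and an open set of orbits converges to points of a sphere of strict saddle points. Inclusion in a larger Euclidean space raises the codimension and keeps $K=\kappa\le1/\tau$.
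\end{remark}

\subsection{A matching step-size bound}

The proof of Theorem~\ref{thm:zx} estimates the singular values of $Dg(x)$ by perturbation. We instead identify its kernel, which depends on the projection only through a normal space. The first lemma is standard (see \cite{ls21} for the derivative of $P_\M$), and we include the short proof.

\begin{lemma}\label{lem:proj}
Let $\reach\M\ge\tau$.
\begin{enumerate}
\item[(a)] For $u\in T_x\M$ we have $\dist(x+u,\M)\le\kappa\|u\|^2/2$.
\item[(b)] Let $y(s)$ be a smooth curve with $\dist(y(s),\M)<\tau$. Put $c=P_\M(y)$, $\nu=y-c$, $v=c'$, $P=P_{c}$ and $Y=\II_c(v,P\,\cdot)$. Then
\begin{equation}\label{dproj}
P'=Y+Y^T,\qquad v=Py'+Y^T\nu .
\end{equation}
In particular, $\ker DP_\M(y)=N_{c}\M$.
\end{enumerate}
\end{lemma}

\begin{proof}
The geodesic with initial velocity $u$ has acceleration of norm at most $\kappa\|u\|^2$ in $\R^n$, which gives (a). For a tangent field $\xi$ along $c$, differentiating $P\xi=\xi$ gives $P'\xi=(I-P)\xi'=\II_c(v,\xi)$. Thus $P'P=Y$, and $P'=P'P+PP'=Y+Y^T$. Differentiating $P\nu=0$ gives the second identity. Since $\|Y^T\nu\|\le\kappa\|\nu\|\|v\|$ and $\kappa\|\nu\|<1$, we have $v=0$ if and only if $Py'=0$.
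\end{proof}

The next lemma is the key estimate. Its first bound is an equality for steps along the axis of the helicoid.

\begin{lemma}\label{lem:angle}
Let $\reach\M\ge\tau$, let $u\in T_x\M$ satisfy $\kappa\|u\|^2<2\tau$, and put $z=P_\M(x+u)$. Let $\theta\in[0,\pi/2]$ be the largest principal angle between $N_x\M$ and $N_z\M$, that is,
\[
\sin\theta=\max\{\|P_z\bn_0\|:\ \bn_0\in N_x\M,\ \|\bn_0\|=1\}.
\]
\begin{enumerate}
\item[(i)] If $K\|u\|\le1$, then $\theta\le K\|u\|$.
\item[(ii)] If $\kappa\|u\|<1$, then $\sin\theta\le\kappa\|u\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $u=te$ with $t>0$ and $\|e\|=1$. By Lemma~\ref{lem:proj}(a), part (b) of that lemma applies to $y(s)=x+se$ for $0\le s\le t$, and we keep its notation. Fix a unit vector $\bn_0\in N_x\M$ and put
\[
\rho=\|\nu\|\le\kappa s^2/2,\qquad p=Pe,\qquad a=P\bn_0,\qquad b=\bn_0-a .
\]
We have $a(0)=0$, and we must bound $\|a(t)\|$. From \eqref{dproj},
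\begin{equation}\label{basic}
v=p+Y^T\nu,\qquad \tfrac12(\|a\|^2)'=\tfrac12\langle\bn_0,P'\bn_0\rangle=\langle a,Y^Tb\rangle .
\end{equation}

Both parts use the following comparison. Let $E:[0,t]\to[0,1]$ satisfy $E(0)=0$ and $E^2\in C^1$. Let $h\ge0$ be continuous with $\int_0^th<\pi/2$. Then
\begin{equation}\label{comp}
\tfrac12(E^2)'\le E\sqrt{1-E^2}\,h\ \text{ wherever }0<E<1
\quad\Longrightarrow\quad \arcsin E(t)\le\int_0^th .
\end{equation}
To see this, integrate $(\arcsin E)'\le h$ from the last preceding zero of $E$. This shows first that $E$ never reaches $1$, and then gives the bound.

(ii) Rescale so that $\kappa=1$ and $t<1$. Then $\|Y\|\le\|v\|$, and \eqref{basic} gives
\[
\|v\|\le\frac1{1-\rho}\le\frac1{1-s^2/2}\le\frac1{\sqrt{1-s^2}} .
\]
Applying \eqref{comp} with $E=\|a\|$ and $h=(1-s^2)^{-1/2}$ gives $\|a(t)\|\le t$.

(i) Rescale so that $K=1$. Then $t\le1$ and $\rho\le1/2$. Put
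\[
\zeta=\langle\nu,\bn_0\rangle=\langle\nu,b\rangle,\qquad E=\sqrt{\|a\|^2+\zeta^2}.
\]
Then $\|a\|\le E\le1$, $E(0)=0$, and $\zeta'=\langle e-v,\bn_0\rangle=-\langle v,a\rangle$.

Fix a parameter $s$ with $E(s)<1$, so that $b\ne0$. Put $\bn_1=b/\|b\|$ and write $\nu=\rho_1\bn_1+\rho_2\bn_2$, where $\rho_2\ge0$ and $\bn_2$ is a unit normal vector orthogonal to $\bn_1$. If $\nu$ is parallel to $\bn_1$, take $\rho_2=0$ and $\bn_2=0$. Let $w_i=Y^T\bn_i$. Since $\zeta=\rho_1\|b\|$, we get from \eqref{basic} that
\begin{equation}\label{Eid}
\tfrac12(E^2)'=\|b\|\,\langle a,w_1-\rho_1v\rangle,\qquad
1-E^2=\|b\|^2(1-\rho_1^2),\qquad
v-\rho_1w_1=p+\rho_2w_2 .
\end{equation}
The Poincar\'e separation theorem and $K=1$ give
\[
\|w_1\|^2+\|w_2\|^2\le\sigma_1^2(Y)+\sigma_2^2(Y)\le\|v\|^2 .
\]
Using this, \eqref{Eid} and $\rho^2=\rho_1^2+\rho_2^2$, we obtain
\begin{align*}
\|w_1-\rho_1v\|^2&=\|v-\rho_1w_1\|^2-(1-\rho_1^2)\bigl(\|v\|^2-\|w_1\|^2\bigr)\\
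&\le\bigl(\|p\|+\rho_2\|w_2\|\bigr)^2-(1-\rho_1^2)\|w_2\|^2\\
&=\|p\|^2+2\rho_2\|p\|\|w_2\|-(1-\rho^2)\|w_2\|^2
\ \le\ \frac{1-\rho_1^2}{1-\rho^2}\,\|p\|^2 ,
\end{align*}
where the last step maximizes over $\|w_2\|$. Substituting into \eqref{Eid} yields
\begin{equation}\label{Eineq}
\tfrac12(E^2)'\le E\sqrt{1-E^2}\,h,\qquad h:=\frac{\|p\|}{\sqrt{1-\rho^2}} .
\end{equation}

The function $h$ may exceed $1$, but we now show that its mean does not. The function $\rho(s)=\dist(x+se,\M)$ is Lipschitz. Where $\rho>0$ we have $\rho\rho'=\langle\nu,e-v\rangle=\langle\nu,e-p\rangle$, and $\rho'=0$ almost everywhere on $\{\rho=0\}$. Hence $(\rho')^2\le\|e-p\|^2=1-\|p\|^2$ almost everywhere. By the arithmetic--geometric mean inequality and $\rho\le1/2$,
\[
h\le\frac12\Bigl(1-(\rho')^2+\frac1{1-\rho^2}\Bigr)\le1-\frac12(\rho')^2+\frac23\rho^2 .
\]
Since $\rho(0)=0$, the Cauchy--Schwarz inequality gives $\rho(s)^2\le s\int_0^t(\rho')^2$. As $t\le1$, this implies $\int_0^t\rho^2\le\frac12\int_0^t(\rho')^2$. Therefore $\int_0^th\le t$. By \eqref{comp} and \eqref{Eineq}, $\arcsin\|a(t)\|\le\arcsin E(t)\le t$.
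\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\M\subset\R^n$ be a compact smooth submanifold of any codimension, and let $f\in C^2(\M)$ satisfy \eqref{ass}. Suppose that $\alpha>0$ satisfies $\kappa\alpha^2G^2<2\tau$ and at least one of the conditions
\begin{align}
&K\alpha G<\pi/2\quad\text{and}\quad\alpha\Lambda+\kappa\alpha G\,\tan(K\alpha G)<1,\label{condA}\\
&\kappa\alpha G<1\quad\text{and}\quad\alpha\Lambda+\frac{(\kappa\alpha G)^2}{\sqrt{1-(\kappa\alpha G)^2}}<1.\label{condB}
\end{align}
Then $g$ is a $C^1$ diffeomorphism of $\M$, and the initial points from which \eqref{RG} converges to a strict saddle point form a set of measure zero.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:proj}(a), $g$ is well defined and $C^1$. Fix $x\in\M$, put $u=-\alpha\grad f(x)$ and $z=g(x)$, and let $\theta$ be as in Lemma~\ref{lem:angle}. Under \eqref{condA}, the bound $K\le\sqrt2\,\kappa$ gives $K\alpha G\tan(K\alpha G)<\sqrt2<\tan1$. Then $K\alpha G<1$, and Lemma~\ref{lem:angle}(i) applies. Under \eqref{condB}, Lemma~\ref{lem:angle}(ii) applies. In both cases $\theta<\pi/2$ and
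\begin{equation}\label{key}
\kappa\alpha G\tan\theta<1-\alpha\Lambda .
\end{equation}

Suppose that $Dg(x)[\xi]=0$. By \eqref{gauss} and Lemma~\ref{lem:proj}(b),
\[
\eta:=(I-\alpha\Hess f(x))\xi+\II_x(u,\xi)\in N_z\M .
\]
The orthogonal projection $N_x\M\to N_z\M$ has smallest singular value $\cos\theta$. The two spaces have equal dimension, so the same is true of its adjoint, the orthogonal projection $N_z\M\to N_x\M$. Thus $\|(I-P_x)\eta\|\ge\|\eta\|\cos\theta$, which means that $\|P_x\eta\|\le\|(I-P_x)\eta\|\tan\theta$. Consequently
\[
(1-\alpha\Lambda)\|\xi\|\le\|(I-\alpha\Hess f(x))\xi\|\le\|\II_x(u,\xi)\|\tan\theta\le\kappa\alpha G\tan\theta\,\|\xi\| .
\]
By \eqref{key}, $\xi=0$. So $Dg$ is everywhere invertible.

Letting the step-size vary in $[0,\alpha]$ gives a homotopy from the identity to $g$. Hence $g$ maps each component of $\M$ to itself and induces an isomorphism of its fundamental group. A local diffeomorphism of a compact connected manifold is a covering map, and a covering that is surjective on fundamental groups has one sheet. So $g$ is a diffeomorphism.

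At a strict saddle point $x$ we have $g(x)=x$ and $Dg(x)=I-\alpha\Hess f(x)$, which has an eigenvalue larger than one. Theorem~\ref{thm:lee} completes the proof.
\end{proof}

\begin{corollary}\label{cor}
Assume \eqref{ass}. The conclusions of Theorem~\ref{thm:main} hold
\begin{enumerate}
\item[(a)] for all $0<\alpha<\alpha^*$ if $K\le1/\tau$, and in particular if $\M$ is a hypersurface;
\item[(b)] for all $0<\alpha\le0.9\,\alpha^*$ with no further assumption.
\end{enumerate}
For every $\Lambda,G,\tau>0$, every dimension $m\ge2$ and every codimension, the number $\alpha^*$ in {\rm(a)} cannot be increased, whether for the invertibility of $Dg$ or for saddle avoidance.
\end{corollary}

\begin{proof}
Put $t=\alpha^*G/\tau$ and $w=t^2<3/4$. For $\alpha\le\alpha^*$ we have $\kappa\alpha^2G^2\le\tau w<2\tau$. In case (a), condition \eqref{condA} follows from \eqref{star} and $\kappa\le K\le1/\tau$.

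In case (b) we have $\kappa\alpha G\le0.9\,t$, and so
\[
\frac{(\kappa\alpha G)^2}{\sqrt{1-(\kappa\alpha G)^2}}\le\frac{0.81\,w}{\sqrt{1-0.81\,w}}\le w\,(0.81+0.65\,w)\le w\Bigl(1+\frac w3+\frac{2w^2}{15}\Bigr)\le t\tan t .
\]
The second inequality holds because $0.81(1-0.81w)^{-1/2}$ is convex and is at most $0.81+0.65w$ at $w=0$ and at $w=3/4$. The third holds because $0.19-\frac{19}{60}w+\frac2{15}w^2$ has negative discriminant. The fourth follows from the Taylor series of the tangent. Together with \eqref{star} and $\alpha\Lambda<\alpha^*\Lambda$, this gives \eqref{condB}.

The last assertion follows from Theorem~\ref{thm:fail} and Remark~\ref{rem:dim}.
\end{proof}

\begin{remark}\label{rem:comp}
In the setting of Theorem~\ref{thm:zx} we may take $\Lambda=H$ and $\tau=r$. Moreover $\kappa\le L$. Indeed, for a unit tangent vector $v$, the curve $s\mapsto R_x(sv)$ has acceleration of norm at most $L$ at $s=0$, and the normal part of this acceleration is $\II_x(v,v)$.

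Now let $\alpha$ be less than $\sqrt2$ times the right-hand side of \eqref{zx}. Then $\alpha\Lambda<1/\sqrt2$, $\kappa\alpha G<\sqrt2/3$ and $\kappa\alpha^2G^2<2\tau/3$. Since $1/\sqrt2+2/(3\sqrt7)<1$, condition \eqref{condB} holds. So Theorem~\ref{thm:main} lengthens the interval \eqref{zx} by a factor of at least $\sqrt2$ for every $\M$ and $f$. The gain can be much larger, because the best $\Lambda$, unlike $H$, is not affected by negative Hessian eigenvalues. Furthermore, with $\epsilon=G/(\tau\Lambda)$, equation \eqref{star} gives
\[
\alpha^*=\frac1\Lambda\bigl(1-\epsilon^2+O(\epsilon^4)\bigr)\qquad(\epsilon\to0).
\]
The threshold defined by \eqref{condB} with $\kappa=1/\tau$ has the same expansion. It is therefore optimal up to a relative error $O(\epsilon^4)$ in every codimension.
\end{remark}

\begin{remark}
Two points are not decided here. One is saddle avoidance at the single value $\alpha=\alpha^*$. The other is the exact threshold in codimension at least two when only the reach is known, and $K$ is not. By Corollary~\ref{cor}, in dimension at least two it lies between $0.9\,\alpha^*$ and $\alpha^*$.
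\end{remark}

\end{document}
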